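\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tests are as hard as bands: Optimality of SCoRE sets under arbitrary Gaussian noise}
\author{Claude}
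\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limits of simultaneous inference on a function $\mu$ observed in Gaussian noise with an arbitrary known covariance. Suppose that a test of the single hypothesis $\mu\le a$ keeps its level and detects an exceedance of height $r(s)$ at each location $s$. We prove that a universal multiple of $r$ is then the half-width of a simultaneous confidence band. Thus, for every covariance, testing this hypothesis or estimating the number $\sup_s\mu(s)$ is as hard as estimating all of $\mu$ in the supremum norm. For point hypotheses this is false. The proof thins the chaining tree of the noise at random, and hides the location of the maximum in what remains. We deduce that the oracle limit distribution of Telschow, Ren and Schwartzman gives the local minimax separation of relevance and equivalence tests up to a universal factor. For Simultaneous COnfidence Region of Excursion (SCoRE) sets on domains without isolated points, we show that it gives the local minimax resolution exactly.
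\end{abstract}

\section{Introduction}

Since \citet{Neyman} it has been standard to derive tests from confidence sets. If the parameter is a function, this looks wasteful. A simultaneous confidence band (SCB) answers every question about the function at once, whereas a test returns one bit. Sometimes the waste is real. A confidence ball for a $K$-dimensional normal mean needs a worst-case radius of order $K^{1/2}$, but a deviation from a given point can be detected at distance $K^{1/4}$ \citep{Baraud,IngsterSuslina}.

\citet{TRS} placed SCBs, confidence regions for excursion sets, and relevance and equivalence tests in one framework. All their procedures threshold an estimator. The thresholds are quantiles of an \textit{oracle limit distribution}, the law of the supremum of the noise over the set where the target function meets the levels of interest. They regard this distribution as the proper target of multiple testing. Their results describe what thresholding achieves, and leave open whether another use of the data could do much better. This is a serious possibility, because thresholding uses the correlation of the noise only through a critical value, and in other detection problems correlation can be exploited to great effect \citep{HallJin}.

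\paragraph{Our Contributions.}
We answer this question for every Gaussian noise process. We need no stationarity, decay of correlations or entropy condition.

Our main result, Theorem \ref{thm:main}, reverses the passage from bands to tests. If any honest test of $\mu\le a$ detects exceedances of height $r$, then a universal multiple of $r$ is the half-width of a valid SCB. Hence thresholding matches every test at every location up to one constant, and in addition it locates the exceedances, for all levels at once. It follows that the minimax separation, and the minimax risk of estimating $\sup\mu$, are of the order of the expected supremum norm of the noise (Corollary \ref{cor:minimax}). Below this order the power exceeds the level by an exponentially small amount, also for two-sided margins that are not too narrow (Theorem \ref{thm:powerless}).

Our second contribution is a local optimality theory for the oracle limit distribution. Near a given continuous target function, on a domain without isolated points, the best possible resolution of SCoRE sets is exactly twice the oracle quantile (Theorem \ref{thm:exact}). The oracle quantiles also give the best separation of relevance and equivalence tests up to a universal factor (Theorem \ref{thm:local}).

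Third, we show that the qualifications in the results on tests are needed. The factor tends to one for stationary fields with vanishing correlations on growing domains. For Scheff\'e contrasts, however, a new test gains a factor two, and narrow margins allow a better rate (Section \ref{scn:scheffe}).

The core of the article is the Thinning Metatheorem, Theorem \ref{thm:meta}, which constructs least favorable priors for an arbitrary bounded subset of Euclidean space.

\paragraph{Connections to the Literature.}
Confidence regions for excursion sets were developed by \citet{MammenPolonik} and \citet{Sommerfeld}, and \citet{Ren} derived them from SCBs. Relevance and equivalence tests in the supremum norm are studied by \citet{DKA} and \citet{DetteKokot}. These works analyze particular procedures. \citet{LRS} prove optimality of stepwise tests within the class of monotone rules. Our lower bounds hold for all rules.

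% testing
The closest lower bounds concern independent noise. For $n$ independent standard normal errors the separation $\sqrt{2\log n}$ of the maximum test is optimal \citep{DuembgenSpokoiny}. This is the basis of the minimax statement for many moment inequalities in \citet{CCK}. \citet{Chhor} treat a point hypothesis with unequal variances. General sets of alternatives are considered by \citet{ABDL} and \citet{APV}, again for a point hypothesis, where the expected supremum is in general not the answer.

For composite hypotheses and nonsmooth functionals the usual tool is moment matching of product priors \citep{LNS,CaiLow}, which relies on a coordinate structure. With it, \citet{BCG} showed that the separation $\sqrt K$, which suffices for every convex hypothesis in $\R^K$, is needed for an orthant up to logarithmic factors. A special case of our result gives a convex hypothesis for which no logarithm is lost. \citet{HiranoPorter} proved that a maximum of means has no regular estimator. We are not aware of an earlier lower bound of the right order for all covariances.

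Our proof combines three known tools. They are the majorizing measure theorem \citep{Talagrand87}, hypercontractivity \citep{Nelson}, and the soft covering argument of \citet{Wyner} in the layered form used by \citet{Cuff}. That hypercontractivity limits the flow of information goes back to \citet{AhlswedeGacs}. Theorem \ref{thm:exact} uses a flat prior, as in the Hunt--Stein theorem, and the inequality of \citet{Ehrhard}. The upper bounds in Section \ref{scn:oracle} are standard. They follow the moment selection argument of \citet{AndrewsSoares} and \citet{CLR} and the intersection-union principle \citep{BergerHsu}.

\paragraph{Organization of the Article.}
Section \ref{scn:notation} fixes the notation. Section \ref{scn:main} contains the main theorem and its consequences. Section \ref{scn:oracle} treats the oracle limit distribution, Section \ref{scn:scheffe} the linear model, and Section \ref{scn:discussion} what remains open. All proofs are in the appendices. The metatheorem is stated and proved in Appendix \ref{app:meta}.

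\section{Notations and Definitions}\label{scn:notation}

Throughout, $S$ is a separable metric space. Finite and countable discrete sets are included. We write $C_b(S)$ for the bounded continuous functions on $S$, or $C(S)$ if $S$ is compact. Function spaces carry the $\sigma$-field generated by the evaluations, and inequalities between functions are pointwise. We put $\sup\emptyset=-\infty$ and denote inner probability by $\Prb_*$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The $p$-quantile of $Z$ is $\inf\{x:\Prb[Z\le x]\ge p\}$.

We observe an estimator $\hat\mu_N$ of $\mu\in C_b(S)$ with noise level $\tau_N>0$. The excursion sets of $\mu$ are
\[
\cU_f=\{s:\mu(s)>f(s)\},\qquad \cL_f=\{s:\mu(s)<f(s)\}.
\]
A \textit{test} is a measurable function $\phi$ of $\hat\mu_N$ with values in $[0,1]$, the probability of rejection. An estimated set may depend on $\hat\mu_N$ and on independent randomization. We only require that the membership of each fixed point is measurable.

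\begin{definition}[\textbf{Honesty and Resolution}]\label{def:res}
Let $a\in C_b(S)$ and $r:S\to(0,\infty]$. A test $\phi$ of $\mathbf H_0:\mu\le a$ is \textit{honest} at level $\alpha$ if $\E_\mu\phi\le\alpha$ for all $\mu\le a$. It has \textit{resolution} $r$ with power $1-\beta$ if
\[
\E_\mu\phi\ge1-\beta\quad\text{whenever}\quad \mu(s)\ge a(s)+\tau_Nr(s)\ \text{ for some } s\in S .
\]
\end{definition}

The value $r(s)=\infty$ means that nothing is promised at $s$.

\section{A Converse Duality Theorem}\label{scn:main}

\subsection{Assumptions}

\begin{itemize}[leftmargin=1.4cm]
\item[\textbf{(A1)}] $\hat\mu_N=\mu+\tau_NG$, where $\mu\in C_b(S)$ is unknown and $G$ is a centered Gaussian process with continuous paths and known covariance. Its standard deviation $v(s)$ satisfies $\bar v=\sup_s v(s)<\infty$.
\end{itemize}

\begin{remark}
This is the Gaussian limit model of \citet{TRS}, after dividing all functions by their scale function $\sigma$. The covariance may be singular and $G$ may be unbounded. A lower bound under \textbf{(A1)} also holds in every larger model, for example if $\mu$ may be discontinuous, the covariance is unknown, or non-Gaussian errors are allowed as well. If $\hat\mu_N$ is the mean of $N$ i.i.d.\ Gaussian curves, the residual curves are only independent randomization. Hence procedures that use the whole sample are covered.
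\end{remark}

\subsection{From Tests to Simultaneous Confidence Bands}

In what follows $c_*$ and $C_*$ are positive universal constants. The results of this section hold for every $N$.

\begin{theorem}\label{thm:main}
Assume {\rm\textbf{(A1)}} and $\alpha,\beta\in(0,1/4]$. Suppose that some test of $\mu\le a$ is honest at level $\alpha$ and has resolution $r$ with power $1-\beta$. Then $\E\sup_{s}|G(s)|/r(s)\le C_*$, and for every $\mu$
\[
\Prb_\mu\Big[\,\forall s\in S:\ |\hat\mu_N(s)-\mu(s)|\le C_*\tau_Nr(s)\,\Big]\ge1-\min\{\alpha,\beta\}.
\]
\end{theorem}

\begin{remark}
On this event the thresholded sets satisfy
\[
\cU_{f+2C_*\tau_Nr}\subseteq\{\hat\mu_N>f+C_*\tau_Nr\}\subseteq\cU_f\qquad\text{for all } f:S\to\R,
\]
and likewise for lower excursion sets. So the existence of a test of one global hypothesis implies that thresholding gives SCoRE sets for all levels, with the same resolution up to the factor $2C_*$.
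\end{remark}

\begin{remark}
The theorem only uses the level under the global null hypothesis. It therefore also applies to multiple tests with weak control of the familywise error rate. For finite $S$ these include all procedures that control the false discovery rate.
\end{remark}

\begin{corollary}\label{cor:minimax}
Assume {\rm\textbf{(A1)}} and $\alpha,\beta\in(0,1/4]$.
\begin{itemize}
\item[(a)] Let $r^*$ be the infimum of the constant resolutions of honest tests, and let $\bar q$ be the $(1-\alpha)$-quantile of $\sup_SG$. Then
\[
C_*^{-1}(\bar q+\bar vz_\beta)\le r^*\le\bar q+\bar vz_\beta .
\]
In particular, $r^*<\infty$ if and only if $G$ has almost surely bounded paths.
\item[(b)] With the infimum taken over all estimators $\hat M$,
\[
\frac{\tau_N\E\|G\|_\infty}{8C_*}\le\inf_{\hat M}\sup_\mu\E_\mu\Big|\hat M-\sup_{s}\mu(s)\Big|\le\tau_N\E\|G\|_\infty .
\]
\end{itemize}
\end{corollary}

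\citet{TRS} note that their assumption of a uniform limit theorem might be too strong. By (a), boundedness of the limit process cannot be dropped if inference is to be honest and have resolution of order $\tau_N$.

The next result allows two-sided margins and shows how little power remains below the critical order.

\begin{theorem}\label{thm:powerless}
Assume {\rm\textbf{(A1)}} and $0<w=\E\sup_SG<\infty$. Let $a,b\in C_b(S)$ with $a-b\ge\tau_N\Delta$ for some $\Delta>0$. If $\E_\mu\phi\le\alpha$ whenever $b\le\mu\le a$, then there is a $\mu\in C_b(S)$ with
\[
\sup_S(\mu-a)\ge c_*\tau_N\min\{\Delta,w\}\qquad\text{and}\qquad\E_\mu\phi\le\alpha+8\exp\big(-c_*w^2/\bar v^2\big).
\]
\end{theorem}

\begin{remark}
The idea behind both theorems is as follows. Take as signal a small multiple of an independent copy $G'$ of the noise. We select a random finite set $S'\subseteq S$ on which the maximum of $G'$ is typically below $w/4$. Under the alternative we plant the maximizer of $G'$ in $S'$, so that the maximum on $S'$ is about $w$. Adding the noise destroys all but a small fraction of the information about this maximizer, at every chaining scale. For this reason a thin set $S'$ is still rich enough to hide it. Subtracting one fixed function turns the two priors into priors on the two hypotheses.
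\end{remark}

\subsection{The Constant under Weak Dependence}

If the noise has many nearly uncorrelated locations, one round of thinning gives the sharp constant.

\begin{proposition}\label{prop:weak}
Assume {\rm\textbf{(A1)}} with $v\equiv1$, and suppose that $S$ contains $2n$ points with pairwise correlations at most $\kappa\in[0,1)$. Let $0<x<\sqrt{2\log n}$. Every honest level $\alpha$ test of $\mu\le a$ has power at most $\alpha+2e^{-x^2/4}$ at some $\mu$ with
\[
\mu(s)-a(s)\ge\tau_N(1-\kappa)\big(\sqrt{2\log n}-x\big)\quad\text{for some } s.
\]
Consequently, let $G$ be a continuous stationary field on $\R^D$ with unit variance whose correlation tends to zero at infinity, however slowly. For $S=[0,R]^D$ and fixed $\alpha,\beta\le1/4$, both $r^*$ and $\bar q$ equal $(1+o(1))\sqrt{2D\log R}$ as $R\to\infty$.
\end{proposition}

\section{Optimality of the Oracle Limit Distribution}\label{scn:oracle}

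The oracle limit distribution depends on the target function. We therefore compare procedures in shrinking neighborhoods of a fixed $\mu_0$. For sets $\cA,\cB$ of threshold functions, a function $f$ and $\eta\ge0$, put
\begin{align*}
S_\cA(f,\eta)&=\Big\{s:\inf_{a\in\cA}|f(s)-a(s)|\le\eta\Big\},\\
\fT(f,\eta)&=\max\Big\{\sup_{s\in S_\cA(f,\eta)}G(s),\ \sup_{s\in S_\cB(f,\eta)}-G(s)\Big\}.
\end{align*}
For $p\in(1/2,1)$ let $q_p(f,\eta)\ge0$ be the $p$-quantile of $\fT(f,\eta)$, or $0$ if both sets are empty.

\begin{itemize}[leftmargin=1.4cm]
\item[\textbf{(A2)}] $S$ is compact, $\cA$ and $\cB$ are compact subsets of $C(S)$, and $\mu_0\in C(S)$. The set $S_0=S_\cA(\mu_0,0)\cup S_\cB(\mu_0,0)$ is not empty, and $\tau_N\to0$.
\end{itemize}

Under \textbf{(A2)} the variable $\fT=\fT(\mu_0,0)$ is the oracle limit $\fT_{\cA,\cB}(G)$ of \citet[Theorem 1]{TRS} at $\mu_0$. We write $q_p=q_p(\mu_0,0)$ and $v_0=\max_{S_0}v$. We fix a sequence $\eta_N\to0$ with $\eta_N/\tau_N\to\infty$ and define
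\[
\cN_N=\{\mu\in C(S):\|\mu-\mu_0\|_\infty\le\eta_N\}.
\]
The lower bounds below hold even for procedures that know $\mu_0$. The upper bounds are attained without this knowledge.

\subsection{SCoRE Sets}

\begin{definition}[\textbf{Local Resolution}]
A sequence of families $\{\hat\cU_a\}_{a\in\cA}$, $\{\hat\cL_b\}_{b\in\cB}$ has \textit{local resolution} $r>0$ at level $\alpha$ if each of the two events
\begin{align*}
\textbf{(E1)}\quad&\forall a\in\cA\ \forall b\in\cB:\quad \hat\cU_a\subseteq\cU_a\ \wedge\ \hat\cL_b\subseteq\cL_b,\\
\textbf{(E2)}\quad&\forall a\in\cA\ \forall b\in\cB:\quad \cU_{a+r\tau_N}\subseteq\hat\cU_a\ \wedge\ \cL_{b-r\tau_N}\subseteq\hat\cL_b
\end{align*}
has inner probability at least $1-\alpha-o(1)$, uniformly over $\mu\in\cN_N$.
\end{definition}

Here \textbf{(E1)} is the defining property of SCoRE sets, and \textbf{(E2)} says that no clear excursion is missed. For $k_N\to\infty$ with $k_N\tau_N\to0$, the \textit{plug-in sets} are
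\begin{equation}\label{eq:plugin}
\hat\cU_a=\{\hat\mu_N>a+\tau_N\hat q\},\quad\hat\cL_b=\{\hat\mu_N<b-\tau_N\hat q\},\quad\hat q=q_{1-\alpha}(\hat\mu_N,k_N\tau_N).
\end{equation}
This is the proposal of \citet[Section 3.3]{TRS} with a two-sided estimate of the preimages.

\begin{theorem}\label{thm:exact}
Assume {\rm\textbf{(A1)}}, {\rm\textbf{(A2)}}, $\alpha\in(0,1/2)$, and that $S$ has no isolated points. Then no procedure has a local resolution $r<2q_{1-\alpha}$. The plug-in sets have every local resolution $r>2q_{1-\alpha}$.
\end{theorem}

\subsection{Relevance and Equivalence Tests}

Let $\cA=\{a\}$ and $\cB=\{b\}$ with $b<a$ and $b\le\mu_0\le a$. Define
\[
D(\mu)=\max\Big\{\max_S(\mu-a),\ \max_S(b-\mu)\Big\},
\]
so that $D(\mu_0)=0$ by \textbf{(A2)}. We consider
\begin{align*}
\text{relevance:}&\qquad\mathbf H_0:D(\mu)\le0\quad\text{vs.}\quad\mathbf H_1:D(\mu)\ge r\tau_N,\\
\text{equivalence:}&\qquad\mathbf H_0:D(\mu)\ge0\quad\text{vs.}\quad\mathbf H_1:D(\mu)\le-r\tau_N.
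\end{align*}
Let $r_{\rm rel}$ and $r_{\rm eq}$ be the infima of those $r>0$ for which there are tests with level $\alpha+o(1)$ and power $1-\beta-o(1)$, uniformly over the respective parts of $\cN_N$.

\begin{theorem}\label{thm:local}
Assume {\rm\textbf{(A1)}}, {\rm\textbf{(A2)}} and $\alpha,\beta\in(0,1/4]$. Then
\begin{align*}
C_*^{-1}(q_{1-\alpha}+v_0z_\beta)&\le r_{\rm rel}\le q_{1-\alpha}+v_0z_\beta,\\
C_*^{-1}(q_{1-\beta}+v_0z_\alpha)&\le r_{\rm eq}\le q_{1-\beta}+v_0z_\alpha .
\end{align*}
The first upper bound is achieved by rejecting if one of the plug-in sets is not empty. The second is achieved by the intersection-union test, which rejects if
\[
b+\tau_Nz_\alpha v<\hat\mu_N<a-\tau_Nz_\alpha v\quad\text{on } S.
\]
\end{theorem}

\begin{remark}
The equivalence tests of \citet{DetteKokot} and \citet[Theorem 5]{TRS} reject if $D(\hat\mu_N)\le\tau_Nq'$, where $q'$ is the $\alpha$-quantile of the oracle distribution. Take $q'$ at $\mu_0$. The argument for the last upper bound shows that this rule has local power $1-\beta$ for every $r>q_{1-\beta}-q'$. By Gaussian concentration this difference is at most $4v_0(z_\alpha+z_\beta)$, however large $\E\fT$ is. If $\E\fT/v_0$ is large, Theorem \ref{thm:local} shows that no rule with this much power can keep its level uniformly near $\mu_0$. This does not contradict the pointwise results of those articles. It shows that honest tests can improve the separation of the intersection-union test only by a constant factor.
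\end{remark}

\section{An Application to Scheff\'e Type Inference}\label{scn:scheffe}

Consider a Gaussian linear model with $K$ coefficients and known error variance. After whitening, the least squares estimator is $\theta+g$, where $g$ is standard normal in $\R^K$. The standardized contrasts are $\ip{\theta}{s}$ for $s$ in the unit sphere $S=\mathbb S^{K-1}$. Thus $\tau_N=1$, $G(s)=\ip gs$ and $\bar q=(1+o(1))\sqrt K$. Part (a) of the next result concerns linear signals. Parts (b) and (c) allow every $\mu\in C(S)$.

\begin{proposition}\label{prop:scheffe}\leavevmode
\begin{itemize}
\item[(a)] There are a finite set of contrasts $T'\subset S$ and a margin $\Delta>0$ with the following property. Every level $\alpha$ test of $\max_{T'}|\ip\theta s|\le\Delta$ has power at most $\alpha+8e^{-c_*K}$ at some $\theta$ with $\max_{T'}\ip\theta s\ge\Delta+c_*\sqrt K$.
\item[(b)] For every $\Delta\ge0$ there is a test of $\|\mu\|_\infty\le\Delta$ against $\|\mu\|_\infty\ge5\Delta+9K^{1/4}$ with both error probabilities at most $1/4$.
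\item[(c)] For every $\epsilon>0$ there are tests of $\mu\le0$ against $\max\mu\ge(1/2+\epsilon)\sqrt K$ whose error probabilities tend to zero uniformly as $K\to\infty$.
\end{itemize}
\end{proposition}

By (a), some convex hypothesis in $\R^K$ requires Euclidean separation of order $\sqrt K$. By (b), the order $\min\{\Delta,w\}$ in Theorem \ref{thm:powerless} is attained for all $\Delta\ge K^{1/4}$, and Theorem \ref{thm:main} has no analogue for point hypotheses. By (c), the lower bound in Corollary \ref{cor:minimax}(a) cannot hold with the constant one, even asymptotically.

\section{Discussion}\label{scn:discussion}

Our results identify where the advantage of SCoRE sets over confidence bands comes from. One may discard the locations at which the signal is far from the thresholds, and keep only the relevant sign of the noise at the others. The oracle limit distribution expresses exactly this reduction. After it, no procedure improves the local resolution of the sets. Giving up localization and asking for a single decision improves it by at most a constant factor.

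Three limitations should be kept in mind. First, our constants come from the majorizing measure theorem and are far from sharp. We do not know the best constant, even for Scheff\'e contrasts. Second, the bounds concern the worst case over signals that are only assumed to be continuous. A parametric model, or a smoothness bound at a fixed $N$, can exclude the least favorable signals. Third, for margins much narrower than $\tau_N\E\sup G$, Theorem \ref{thm:powerless} gives only a lower bound. The exact order for a general covariance in this regime is not determined here.

\appendix

\section{Auxiliary Lemmata}\label{app:aux}

\subsection{Results from the Literature}

Let $\gamma$ be the standard normal law on $\R^d$, and let $g,z\sim\gamma$ be independent. For a bounded set $T\subset\R^d$ put
\[
w(T)=\E\sup_{t\in T}\ip gt,\qquad v(T)=\sup_{t\in T}|t| .
\]
We use the following four results.

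\begin{itemize}[leftmargin=1.4cm]
\item[\textbf{(R1)}] \textit{Concentration} \citep[Theorems 3.20 and 5.8]{BLM}. A $1$-Lipschitz function of $g$ has variance at most one. For $M=\sup_T\ip gt$, $x>0$ and either sign,
\[
\Prb\big[\pm(M-w(T))\ge x\big]\le\exp\big(-x^2/(2v(T)^2)\big).
\]
The same tail bounds hold for the supremum of a bounded separable centered Gaussian process.

\item[\textbf{(R2)}] \textit{Majorizing measure theorem} \citep[Theorem 2.4.1]{Talagrand14}. A refining sequence $(\cP_n)_{n\ge0}$ of partitions of a finite set $F\subset\R^d$ is admissible if $|\cP_0|=1$ and $|\cP_n|\le2^{2^n}$. Let $P_n(t)$ be the cell containing $t$, and let
\[
\gamma_2(F)=\min_{(\cP_n)}\max_{t\in F}\sum_{n\ge0}2^{n/2}\operatorname{diam}P_n(t).
\]
There is a universal $L\ge1$ with $L^{-1}\gamma_2(F)\le w(F)\le L\gamma_2(F)$. Since $F$ is finite, the minimum is attained by a sequence that eventually consists of singletons.

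\item[\textbf{(R3)}] \textit{Hypercontractivity} \citep{Nelson}. For $\varrho\in(0,1)$ the operator $U_\varrho f(y)=\E f(\varrho y+\sqrt{1-\varrho^2}\,z)$ is self-adjoint on $L^2(\gamma)$ and satisfies $\|U_\varrho f\|_{2}\le\|f\|_{1+\varrho^2}$.

\item[\textbf{(R4)}] \textit{Ehrhard's inequality} \citep{Ehrhard}. For convex sets $A,B$ of positive measure and $\lambda\in(0,1)$,
\[
\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).
\]
\end{itemize}

We also need an elementary bound. If $\alpha\le1/4$, then $z_\alpha\ge2/3$ and $\alpha\ge\Phi'(z_\alpha+1)$. Therefore
\begin{equation}\label{eq:z}
2\log(1/\alpha)\le(z_\alpha+1)^2+\log(2\pi)\le16z_\alpha^2 .
\end{equation}

\subsection{Lemmas on Gaussian Processes}

\begin{lemma}\label{lem:factor}
Assume {\rm\textbf{(A1)}} and let $F\subseteq S$ be finite. There are a standard normal vector $g\in\R^d$, a continuous map $s\mapsto t_s\in\R^d$ with $|t_s|\le v(s)$, and a process $G^\perp$ independent of $g$ such that
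\[
G(s)=\ip g{t_s}+G^\perp(s),\qquad G^\perp=0\text{ on }F,\qquad\operatorname{span}\{t_s:s\in F\}=\R^d .
\]
In particular, for fixed $u$ the process $\ip\theta{t_\cdot}-u+G$ is a fixed function of $\theta+g$ and $G^\perp$.
\end{lemma}
\begin{proof}
Let the coordinates of $g$ be an orthonormal basis of the span of $\{G(s):s\in F\}$ in $L^2$, and put $t_s=\E[G(s)g]$. This map is continuous, because a Gaussian process with continuous paths is continuous in $L^2$. The remaining claims are properties of Gaussian regression.
\end{proof}

If $d=0$, then $G$ vanishes on $F$ and our claims about $F$ below are trivial.

\begin{lemma}\label{lem:ehrhard}
Let $m_1,\dots,m_n$ be linear forms on $\R^d$ and $\Psi(x)=\Prb[\forall i:m_i(g)\le x_i]$. Then $\Phi^{-1}\circ\Psi$ is concave on $\{\Psi>0\}$, and for all $x,x'\in\R^n$
\[
\Psi(x)+\Psi(x')\le\max\Big\{1,\ 2\Psi\Big(\frac{x+x'}2\Big)\Big\}.
\]
\end{lemma}
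\begin{proof}
Concavity follows from \textbf{(R4)}. For the inequality we may assume that the left side exceeds one and that $\Psi((x+x')/2)<1$. By concavity we can then write $\Psi(x)=\Phi(u+y)$ and $\Psi(x')=\Phi(u-y)$ with real $u,y$ and $\Phi(u)\le\Psi((x+x')/2)$. Since the sum exceeds one, $u>0$. For such $u$ the function $y\mapsto\Phi(u+y)+\Phi(u-y)$ is maximal at $y=0$.
\end{proof}

\begin{lemma}\label{lem:quantile}
Assume {\rm\textbf{(A1)}}, {\rm\textbf{(A2)}} and $p\in(1/2,1)$. Then $q_p(f,\eta')\downarrow q_p(f,\eta)$ as $\eta'\downarrow\eta$, for all $f\in C(S)$ and $\eta\ge0$. Moreover, $f\mapsto q_p(f,\eta)$ is measurable.
\end{lemma}
\begin{proof}
The sets $S_\cA(f,\eta')$ are compact and decrease to $S_\cA(f,\eta)$, and likewise for $\cB$. If both limits are empty, the sets are eventually empty. Otherwise $\fT(f,\eta')\downarrow\fT(f,\eta)$ by continuity of $G$. Let $H$ be the distribution function of the limit. By Lemma \ref{lem:ehrhard} and approximation by finite sets, $\Phi^{-1}\circ H$ is concave on $\{H>0\}$. It also tends to infinity, so $H(x)>p$ for every $x>q_p(f,\eta)$. This gives the convergence. Finally, $q_p(f',\eta)\le q_p(f,\eta+\|f-f'\|_\infty)$ shows that the map is upper semicontinuous.
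\end{proof}

\section{The Thinning Metatheorem}\label{app:meta}

\begin{theorem}\label{thm:meta}
There are universal constants $c_0,\delta_0>0$ with the following property. Let $T\subset\R^d$ be bounded, $w=w(T)>0$, $v=v(T)$, and assume
\[
\varepsilon=8\exp(-c_0w^2/v^2)<1 .
\]
Then there are a finite set $T'\subseteq T$ and probability measures $\pi_0,\pi_1$ on $\R^d$, with supports $\Theta_0,\Theta_1$, such that:
\begin{itemize}
\item[(i)] $\sup_{T}|\ip\theta t|\le2w$ for all $\theta\in\Theta_0\cup\Theta_1$.
\item[(ii)] $\max_{T'}|\ip\theta t|\le w/4$ for $\theta\in\Theta_0$, and $\max_{T'}\ip\theta t\ge3w/4$ for $\theta\in\Theta_1$.
\item[(iii)] Let $0\le\delta\le\delta_0$ and let $g\sim\gamma$ be independent of $\theta$. The laws of $\delta\theta+g$ under $\theta\sim\pi_0$ and $\theta\sim\pi_1$ have total variation distance at most $\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
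\textit{Step 1: Parameters.} With $L$ from \textbf{(R2)}, fix an integer $k\ge1$ such that $2^{-k/2}L^2\le1/16$, and put
\[
\varrho^2=2^{-k-2},\qquad\delta_0=\varrho,\qquad c_0=10^{-5}L^{-2}.
\]
Let $m$ be the largest integer with $5Lv2^{m/2}\le w/16$. Then
\begin{equation}\label{eq:m}
2^m>\frac{w^2}{12800L^2v^2}.
\end{equation}
The assumption $\varepsilon<1$ gives $w^2/v^2>2\cdot10^5L^2$, so that $m\ge1$.

Choose a finite $F\subseteq T$ with $w(F)\ge7w/8$, and an admissible sequence $(\cP_n)$ that attains $\gamma_2(F)\le Lw$ and eventually consists of singletons. Define
\[
\cQ_{m-1}=\{F\},\quad K_{m-1}=1,\qquad\cQ_j=\cP_{j+k},\quad K_j=2^{2^j}\quad(j\ge m).
\]
Fix $J\ge m$ such that $\cQ_J$ consists of singletons. By the choice of $\varrho$,
\begin{equation}\label{eq:card}
|\cQ_j|^{2\varrho^2}\le\big(2^{2^{j+k}}\big)^{2^{-k-1}}=K_j^{1/2}\qquad(j\ge m).
\end{equation}

\textit{Step 2: The noise hides the cell of the maximizer.} Let $t^*(\theta)$ be the first maximizer of $\ip\theta\cdot$ in a fixed ordering of $F$. For $Q\subseteq F$ put $\nu(Q)=\gamma(t^*\in Q)$. If $\nu(Q)>0$, let $\gamma_Q=\gamma(\,\cdot\mid t^*\in Q)$. For $\theta\sim\gamma_Q$ and an independent $z\sim\gamma$, the vector
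\[
Y=\varrho\theta+\sqrt{1-\varrho^2}\,z
\]
has the $\gamma$-density $p_Q=\nu(Q)^{-1}U_\varrho\mathbf 1_{\{t^*\in Q\}}$, because $U_\varrho$ is self-adjoint. By \textbf{(R3)},
\[
\nu(Q)\|p_Q\|_2^2\le\nu(Q)^{\frac{2}{1+\varrho^2}-1}\le\nu(Q)^{1-2\varrho^2}.
\]
We sum over the cells of positive mass and use Jensen's inequality and \eqref{eq:card}. This yields
\begin{equation}\label{eq:info}
\sum_{Q\in\cQ_j}\nu(Q)\|p_Q\|_2^2\le|\cQ_j|^{2\varrho^2}\le K_j^{1/2}\qquad(j\ge m).
\end{equation}

\textit{Step 3: Random thinning.} Consider the rooted tree with generations $m-1,\dots,J$ in which each vertex of generation $j-1$ has $K_j/K_{j-1}$ children. Generation $j$ is a set $V_j$ of $K_j$ vertices. We give each $x\in V_j$ a random label $Q_x\in\cQ_j$. The root has the label $F$. Given all labels up to generation $j-1$, the labels of generation $j$ are independent, and a child of a vertex with label $Q$ receives the label $Q'\subseteq Q$ with probability $\nu(Q')/\nu(Q)$. By induction,
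\begin{equation}\label{eq:marginal}
\Prb[Q_x=Q]=\nu(Q)\qquad(x\in V_j,\ Q\in\cQ_j).
\end{equation}
Define
\[
T'=\bigcup_{x\in V_J}Q_x,\qquad\Pi=\frac1{K_J}\sum_{x\in V_J}\gamma_{Q_x},\qquad\Lambda_j=\frac1{K_j}\sum_{x\in V_j}p_{Q_x}.
\]
Then $\Lambda_{m-1}=1$, and $\Lambda_J$ is the $\gamma$-density of $Y$ if $\theta\sim\Pi$. If $\theta\sim\gamma$, then $Y\sim\gamma$.

For $Q\in\cQ_{j-1}$ we have $\nu(Q)p_Q=\sum\nu(Q')p_{Q'}$, where the sum is over the cells $Q'\in\cQ_j$ in $Q$. Write $x^-$ for the parent of $x$. Then
\[
\Lambda_j-\Lambda_{j-1}=\frac1{K_j}\sum_{x\in V_j}\big(p_{Q_x}-p_{Q_{x^-}}\big),
\]
and given the earlier generations the summands are independent and centered. Hence $(\Lambda_j)$ is a martingale with values in $L^2(\gamma)$. By orthogonality, \eqref{eq:marginal} and \eqref{eq:info},
\begin{equation}\label{eq:cover}
\E\|\Lambda_J-1\|_2^2\le\sum_{j=m}^J\frac1{K_j}\sum_{Q\in\cQ_j}\nu(Q)\|p_Q\|_2^2\le\sum_{j\ge m}K_j^{-1/2}\le2K_m^{-1/2}.
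\end{equation}

\textit{Step 4: The thinned set is small.} The label of a leaf is contained in the labels of its ancestors. So for every $j\ge m$ the set $T'$ meets at most $K_j=2^{2^j}$ cells of $\cQ_j$. The trivial partition for $j<m$ and the trace of $\cQ_j=\cP_{j+k}$ for $j\ge m$ therefore form an admissible sequence for $T'$. It gives
\[
\gamma_2(T')\le2v\sum_{j=0}^{m-1}2^{j/2}+2^{-k/2}\gamma_2(F)\le5v2^{m/2}+2^{-k/2}Lw .
\]
By \textbf{(R2)} and the choice of $k$ and $m$, every realization satisfies
\begin{equation}\label{eq:thin}
w(T')\le w/16+w/16=w/8 .
\end{equation}

\textit{Step 5: The priors.} Let $B=\{\theta:\sup_T|\ip\theta t|\le2w\}$ and
\[
B_0=B\cap\Big\{\max_{T'}|\ip\theta t|\le w/4\Big\},\qquad B_1=B\cap\Big\{\max_F\ip\theta t\ge3w/4\Big\}.
\]
Put $\zeta=\exp(-w^2/(128v^2))$. From \textbf{(R1)}, \eqref{eq:thin} and $w(F)\ge7w/8$ we obtain $\gamma(B_0^c)\le4\zeta$ and $\gamma(B_1^c)\le3\zeta$. The set $B_1$ is not random, and $\E\Pi=\gamma$ by \eqref{eq:marginal}. Together with \eqref{eq:cover} this shows that some realization of the labels satisfies
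\[
\tfrac12\|\Lambda_J-1\|_1+\Pi(B_1^c)\le K_m^{-1/4}+3\zeta .
\]
Fix such a realization. By \eqref{eq:m} and the choice of $c_0$, both $K_m^{-1/4}$ and $\zeta$ are at most $\varepsilon/8$. In particular, we can define
\[
\pi_0=\gamma(\,\cdot\mid B_0),\qquad\pi_1=\Pi(\,\cdot\mid B_1).
\]
Claim (i) and the first part of (ii) hold by construction. Under $\Pi$ we have $t^*(\theta)\in T'$ almost surely, so that $\max_{T'}\ip\theta t=\max_F\ip\theta t$. This gives the second part of (ii). All these conditions are closed and hence hold on the supports.

Conditioning on an event changes a law, in total variation, by the probability of the complement. The laws of $Y$ under $\pi_0$ and $\pi_1$ therefore have distance at most
\[
\gamma(B_0^c)+\tfrac12\|\Lambda_J-1\|_1+\Pi(B_1^c)\le K_m^{-1/4}+7\zeta\le\varepsilon .
\]
Finally, let $\delta\le\varrho$. Adding independent normal noise of variance $1-\delta^2(1-\varrho^2)/\varrho^2>0$ to the coordinates of $(\delta/\varrho)Y$ produces the law of $\delta\theta+g$. This operation cannot increase the distance, which proves (iii).
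\end{proof}

The next lemma translates the metatheorem into a statement about tests. The function $e$ records which sign of the signal matters at each location. We set
\[
C_1=\max\Big\{\frac2{\delta_0},\ 2\sqrt{\frac{\log24}{c_0}}\Big\},\qquad C_*=2C_1+6,\qquad c_*=\min\Big\{\frac{c_0}4,\frac{\delta_0}4,\frac18\Big\}.
\]

\begin{lemma}\label{lem:sep}
Assume {\rm\textbf{(A1)}}. Let $e:S\to[-1,1]$ be continuous, $F\subseteq\{|e|=1\}$ be finite, and $r:F\to(0,\infty)$. There are uniformly bounded sets $\cH_0,\cH_1\subset C_b(S)$ with the following properties.
\begin{itemize}
\item[(i)] Each $h\in\cH_0$ satisfies $eh\le0$ on $\{|e|=1\}$. Each $h\in\cH_1$ satisfies $e(s)h(s)\ge r(s)$ for some $s\in F$.
\item[(ii)] Let $\alpha,\beta\in(0,1/3]$. If a test satisfies $\E\phi(h+G)\le\alpha$ on $\cH_0$ and $\E\phi(h+G)\ge1-\beta$ on $\cH_1$, then
\[
\max_{s\in F}\frac{v(s)}{r(s)}\le\frac1{z_\alpha+z_\beta}\qquad\text{and}\qquad\E\max_{s\in F}\frac{e(s)G(s)}{r(s)}\le C_1 .
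\]
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:factor} and let $T=\{e(s)t_s/r(s):s\in F\}$. The two quantities in (ii) are $v(T)$ and $w=w(T)$.

Put $0$ into $\cH_0$. For each $s\in F$ with $v(s)>0$, put the function $\ip\theta{t_\cdot}$ with $\theta=e(s)r(s)t_s/v(s)^2$ into $\cH_1$. Since $|\theta|=r(s)/v(s)$, the Neyman--Pearson lemma gives $1-\beta\le\Phi(r(s)/v(s)-z_\alpha)$. This is the first inequality. It implies $v(T)<2$.

If $w\le C_1$, we are done. Otherwise, whenever Theorem \ref{thm:meta} applies to $T$, we enlarge the two sets as follows. The supports $\Theta_0,\Theta_1$ are compact, by Theorem \ref{thm:meta}(i) and because $T$ spans $\R^d$. Define the bounded continuous functions
\[
u(s)=\frac{1+e(s)}2\max_{\theta'\in\Theta_0}\ip{\theta'}{t_s}+\frac{1-e(s)}2\min_{\theta'\in\Theta_0}\ip{\theta'}{t_s},\qquad h_\theta=\delta_0\big(\ip\theta{t_\cdot}-u\big),
\]
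and add $\{h_\theta:\theta\in\Theta_i\}$ to $\cH_i$. If $|e(s)|=1$, then
\[
e(s)h_\theta(s)=\delta_0\Big(\ip\theta{e(s)t_s}-\max_{\theta'\in\Theta_0}\ip{\theta'}{e(s)t_s}\Big).
\]
This is nonpositive for $\theta\in\Theta_0$. For $\theta\in\Theta_1$, Theorem \ref{thm:meta}(ii) shows that it is at least $\delta_0r(s)w/2\ge r(s)$ at some $s\in F$. So (i) holds.

Now suppose that $w>C_1$ and that a test as in (ii) exists. Since $v(T)<2$, we have $\varepsilon<1/3$, so the metatheorem applies. Integrating over $\pi_0$ and $\pi_1$ and using Lemma \ref{lem:factor} and Theorem \ref{thm:meta}(iii), we get $1-\beta-\alpha\le\varepsilon<1/3$. This is a contradiction.
\end{proof}

\section{Proofs of the Results in Section \ref{scn:main}}

After replacing $\hat\mu_N$ by $(\hat\mu_N-a)/\tau_N$, we may assume in this appendix that $a=0$ and $\tau_N=1$.

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
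Let $F\subseteq\{r<\infty\}$ be finite and $\alpha_0=\min\{\alpha,\beta\}$. We apply Lemma \ref{lem:sep} with $e\equiv1$. The process $Z=G/r$ on $F$ then satisfies $\E\max Z\le C_1$, and its standard deviations are at most $\min\{1,1/z_{\alpha_0}\}$. For any $s_0\in F$ we have $\max|Z|\le|Z(s_0)|+\max Z-\min Z$. Hence $\E\max|Z|\le2C_1+1\le C_*$. By \textbf{(R1)} and \eqref{eq:z},
\[
\Prb\big[\max|Z|>C_*\big]\le2\exp(-18z_{\alpha_0}^2)\le2\alpha_0^2\le\alpha_0 .
\]
The graph $\{(s,r(s)):r(s)<\infty\}$ is a separable metric space. Let $F$ increase to the projection of a countable dense subset of it. Since $G$ is continuous, $\max_F|Z|$ increases to $\sup_S|G|/r$. Both claims follow by monotone convergence.
\end{proof}

\subsection{Proof of Corollary \ref{cor:minimax}}
\begin{proof}
(a) The test that rejects if $\sup\hat\mu_N>\bar q$ is honest. If $\mu(s)>\bar q+\bar vz_\beta$, it rejects on the event $G(s)\ge-\bar vz_\beta$, which has probability at least $1-\beta$. Conversely, let $r$ be a constant resolution. Lemma \ref{lem:sep}, applied to all finite $F$, gives $\E\sup G\le C_1r$ and $\bar v(z_\alpha+z_\beta)\le r$. By \textbf{(R1)} and \eqref{eq:z},
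\begin{equation}\label{eq:quantile}
\bar q+\bar vz_\beta\le\E\sup G+4\bar vz_\alpha+\bar vz_\beta\le(C_1+4)r .
\end{equation}
If $G$ is bounded, then $\bar q<\infty$. If $r^*<\infty$, then $\E\|G\|_\infty<\infty$ by Theorem \ref{thm:main}.

(b) The estimator $\sup\hat\mu_N$ gives the upper bound. Suppose that $\hat M$ has maximal risk at most $\epsilon>0$. By Markov's inequality, the test that rejects if $\hat M>4\epsilon$ has resolution $8\epsilon$ with $\alpha=\beta=1/4$. Theorem \ref{thm:main} yields $\E\|G\|_\infty\le8C_*\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:powerless}}
\begin{proof}
We may assume $8\exp(-c_*w^2/\bar v^2)<1$. Choose a finite $F$ with $\E\max_FG\ge w/2$, apply Lemma \ref{lem:factor}, and let $T=\{t_s:s\in S\}$. Then $w(T)\ge w/2$ and $v(T)\le\bar v$. So Theorem \ref{thm:meta} applies with $\varepsilon\le8\exp(-c_*w^2/\bar v^2)$, and the supports are compact because $T$ spans $\R^d$. Put
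\[
\delta=\min\Big\{\delta_0,\frac\Delta{4w(T)}\Big\},\qquad\mu_\theta(s)=\delta\Big(\ip\theta{t_s}-\max_{\theta'\in\Theta_0}\ip{\theta'}{t_s}\Big).
\]
For $\theta\in\Theta_0$, Theorem \ref{thm:meta}(i) gives $-\Delta\le\mu_\theta\le0$, so the null hypothesis holds. For $\theta\in\Theta_1$, part (ii) gives
\[
\sup\mu_\theta\ge\delta w(T)/2\ge\min\{\delta_0w/4,\Delta/8\}\ge c_*\min\{\Delta,w\}.
\]
By part (iii) and Lemma \ref{lem:factor}, the average power under $\pi_1$ is at most $\alpha+\varepsilon$. Some $\theta\in\Theta_1$ has at most this power.
\end{proof}

\subsection{Proof of Proposition \ref{prop:weak}}
\begin{proof}
Put $y=\sqrt{2\log n}$ and $\lambda=y-x$, and let $\mathfrak c$ be the covariance function. The law of $\lambda\mathfrak c(s,\cdot)+G$ has the density $L_s=\exp(\lambda G(s)-\lambda^2/2)$ with respect to the law of $G$. The truncation $\tilde L_s=L_s\mathbf 1\{G(s)\le y\}$ satisfies
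\[
\E(L_s-\tilde L_s)=\Phi(-x),\qquad\E\tilde L_s^2\le e^{\lambda y-\lambda^2/2}=ne^{-x^2/2}.
\]
Arrange the points in $n$ pairs $(s_i,s_i')$, and let $\xi_1,\dots,\xi_n$ be independent random signs. Since $(\tilde L_{s}-\tilde L_{s'})^2\le\tilde L_s^2+\tilde L_{s'}^2$,
\[
\frac12\E\Big|\frac1n\sum_{i}\xi_i\big(L_{s_i}-L_{s_i'}\big)\Big|\le\Phi(-x)+\frac12\sqrt{2e^{-x^2/2}}\le2e^{-x^2/4}.
\]
Hence the points can be split into halves $I_0,I_1$ whose uniform mixtures have total variation distance at most $2e^{-x^2/4}$. Subtracting a common function does not change this distance. So consider
\[
\mu_s=\lambda\mathfrak c(s,\cdot)-\lambda\max_{s'\in I_0}\mathfrak c(s',\cdot).
\]
We have $\mu_s\le0$ for $s\in I_0$, and $\mu_s(s)\ge(1-\kappa)\lambda$ for $s\in I_1$. This proves the first claim.

For a stationary field and fixed $\kappa>0$, a grid with a large fixed spacing provides $n$ of order $R^D$. Choosing $x=3$ and letting $\kappa\downarrow0$ after $R\to\infty$ gives $r^*\ge(1-o(1))\sqrt{2D\log R}$. On the other hand, \textbf{(R1)} and a union bound over unit cubes give
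\[
\bar q\le\E\sup_{[0,1]^D}G+\sqrt{2\log(\lceil R\rceil^D/\alpha)}.
\]
The inequality $r^*\le\bar q+z_\beta$ completes the proof.
\end{proof}

\section{Proofs of the Results in Section \ref{scn:oracle}}

We write $q_p^\eta=q_p(\mu_0,\eta)$, and $v^\eta$ for the maximum of $v$ on $S_\cA(\mu_0,\eta)\cup S_\cB(\mu_0,\eta)$. As $\eta\downarrow0$ these tend to $q_p$ and $v_0$, by Lemma \ref{lem:quantile} and compactness. The event $\Omega_N=\{\|G\|_\infty\le k_N/2\}$ has probability tending to one.

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{proof}
\textit{Upper bound.} We work on $\Omega_N$ and treat $\cA$. The argument for $\cB$ is symmetric. Let $\eta'=k_N\tau_N/2$. Since $\|\hat\mu_N-\mu\|_\infty\le\eta'$, we have $\hat q\ge q_{1-\alpha}(\mu,\eta')\ge0$. If $s\in\hat\cU_a\setminus\cU_a$, then
\[
0\le a(s)-\mu(s)<\tau_N\big(G(s)-\hat q\big).
\]
Thus $s\in S_\cA(\mu,\eta')$ and $G(s)>\hat q$. A failure of \textbf{(E1)} therefore implies $\fT(\mu,\eta')>q_{1-\alpha}(\mu,\eta')$, which has probability at most $\alpha$. This holds for every $\mu\in C(S)$.

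Let $r>2q_{1-\alpha}$ and fix $\eta>0$ with $r>2q^\eta_{1-\alpha}$. For large $N$ and all $\mu\in\cN_N$ we have $\hat q\le q^\eta_{1-\alpha}$. If $\mu(s)\ge a(s)+r\tau_N$ and $s\notin\hat\cU_a$, then
\begin{equation}\label{eq:miss}
r\tau_N\le\mu(s)-a(s)\le\tau_N\big(q^\eta_{1-\alpha}-G(s)\big).
\end{equation}
For large $N$ this forces $s\in S_\cA(\mu_0,\eta)$ and $-G(s)>q^\eta_{1-\alpha}$. As $G$ and $-G$ have the same law, \textbf{(E2)} fails on $\Omega_N$ with probability at most $\alpha$.

\textit{Lower bound.} Let a procedure have local resolution $r$. Take finitely many triples $(s_i,e_i,f_i)$ with $f_i(s_i)=\mu_0(s_i)$, where either $e_i=1$ and $f_i\in\cA$, or $e_i=-1$ and $f_i\in\cB$. By continuity and separability it suffices to prove
\begin{equation}\label{eq:goal}
\Prb\Big[\max_ie_iG(s_i)\le r/2\Big]\ge1-\alpha,
\end{equation}
since this gives $\Prb[\fT\le r/2]\ge1-\alpha$.

Apply Lemma \ref{lem:factor} to the points $s_i$ and put $m_i(\theta)=e_i\ip\theta{t_{s_i}}$. Fix $\epsilon>0$. Let $\theta$ be independent of $G$ and uniform on the centered ball of radius $R$. We choose $R$ so large that the laws of $(\theta+g,g)$ and $(\theta,g)$ have total variation distance at most $\epsilon$. Define
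\[
M=R\bar v+r+2\epsilon,\qquad\Xi=\epsilon\mathbb Z\cap[-M,M].
\]
Since $S$ has no isolated points, for each $N$ there are pairwise distinct points $s_{i,\xi}$, $\xi\in\Xi$, so close to $s_i$ that
\[
\tau_N^{-1}\big|(\mu_0-f_i)(s_{i,\xi})\big|+R\,|t_{s_{i,\xi}}-t_{s_i}|\le\epsilon .
\]
By Tietze's theorem there is a $u_N\in C(S)$ with $\|u_N\|_\infty\le M$ and $u_N(s_{i,\xi})=e_i\xi$. The signals
\[
\mu_\theta=\mu_0+\tau_N\big(\ip\theta{t_\cdot}-u_N\big),\qquad|\theta|\le R,
\]
belong to $\cN_N$ for large $N$, and they satisfy
\begin{equation}\label{eq:dither}
\Big|\tau_N^{-1}e_i(\mu_\theta-f_i)(s_{i,\xi})-\big(m_i(\theta)-\xi\big)\Big|\le\epsilon .
\end{equation}

We now read off a lower confidence bound for each $m_i(\theta)$. Call $s_{i,\xi}$ \textit{selected} if it lies in $\hat\cU_{f_i}$ (for $e_i=1$) or in $\hat\cL_{f_i}$ (for $e_i=-1$). Let $\ell_i$ be the largest $\xi$ for which $s_{i,\xi}$ is selected, or $-M$ if there is none. By \eqref{eq:dither}, the event \textbf{(E1)} implies $\ell_i\le m_i(\theta)+\epsilon$. The grid contains a point $\xi$ with
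\[
m_i(\theta)-r-2\epsilon\le\xi<m_i(\theta)-r-\epsilon,
\]
and on \textbf{(E2)} the corresponding $s_{i,\xi}$ is selected. So \textbf{(E2)} implies $\ell_i\ge m_i(\theta)-r-2\epsilon$. With $x_i=m_i(\theta+g)-\ell_i$ this reads
\[
\textbf{(E1)}\Rightarrow\forall i:\ m_i(g)\le x_i+\epsilon,\qquad\textbf{(E2)}\Rightarrow\forall i:\ m_i(-g)\le r+2\epsilon-x_i .
\]
The vector $x$ is a function of $\theta+g$, $G^\perp$ and the randomization. By the choice of $R$, we can replace $x$ by a vector independent of $g$ at a cost of $\epsilon$ in the probability of each of the two events on the right. Let $\Psi$ be as in Lemma \ref{lem:ehrhard}, and identify a number with the constant vector. Then
\begin{align*}
2(1-\alpha)-o(1)&\le\sup_{x}\big\{\Psi(x+\epsilon)+\Psi(r+2\epsilon-x)\big\}+2\epsilon\\
&\le\max\Big\{1,\ 2\Psi\Big(\frac{r+3\epsilon}2\Big)\Big\}+2\epsilon .
\end{align*}
Let $N\to\infty$ and then $\epsilon\downarrow0$. Since $\alpha<1/2$, we obtain \eqref{eq:goal}.
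\end{proof}

\begin{remark}
The oscillating function $u_N$ is not needed in the regular situation where $S$ is locally connected and $\mu_0-f_i$ takes both signs in every neighborhood of $s_i$. For large $N$ the intermediate value theorem then provides points near $s_i$ with $e_i(\mu_0-f_i)(s_{i,\xi})=-\tau_N\xi$. So \eqref{eq:dither} holds with $u_N=0$, and the least favorable perturbations are as smooth as the covariance.
\end{remark}

\subsection{Proof of Theorem \ref{thm:local}}
\begin{proof}
\textit{Upper bounds.} The relevance test has level $\alpha+o(1)$, because \textbf{(E1)} and $D(\mu)\le0$ imply that both plug-in sets are empty. Let $r>q^\eta_{1-\alpha}+v^\eta z_\beta$, $\mu\in\cN_N$ and, say, $\mu(s)\ge a(s)+r\tau_N$. Since $\mu_0\le a$, we have $s\in S_\cA(\mu_0,\eta)$ for large $N$. By \eqref{eq:miss}, a failure to reject on $\Omega_N$ implies $-G(s)>v^\eta z_\beta$. This has probability at most $\beta$.

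The intersection-union test has level $\alpha$. Indeed, if for example $\mu(s)\ge a(s)$, then a rejection implies $G(s)<-z_\alpha v(s)$. Let $r>q^\eta_{1-\beta}+v^\eta z_\alpha$, $\mu\in\cN_N$ and $D(\mu)\le-r\tau_N$. On $\Omega_N$ and for large $N$, the upper inequality in the rejection rule can fail only on $S_\cA(\mu_0,\eta)$, and the lower one only on $S_\cB(\mu_0,\eta)$. A failure thus implies $\fT(\mu_0,\eta)\ge r-v^\eta z_\alpha>q^\eta_{1-\beta}$, which has probability at most $\beta$. In both cases let $\eta\downarrow0$.

\textit{Lower bounds.} The compact sets $\{\mu_0=a\}$ and $\{\mu_0=b\}$ are disjoint. Choose a continuous $e:S\to[-1,1]$ that equals $1$ on a neighborhood of the first and $-1$ on a neighborhood of the second. Let $r>0$ be an achievable separation and $F\subseteq S_0$ be finite. Take $\cH_0,\cH_1$ from Lemma \ref{lem:sep} and define
\[
\mu_h=\mu_0+\tau_N(h-xe),
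\]
where $x=0$ in the relevance problem and $x=r$ in the equivalence problem. For large $N$ all these signals belong to $\cN_N$.

If $h\in\cH_1$, then $D(\mu_h)\ge(r-x)\tau_N$. If $h\in\cH_0$, then $\mu_h-a\le-x\tau_N$ on $\{e=1\}$. Outside this set $a-\mu_0$ is bounded away from zero, so for large $N$ the same inequality holds there. Arguing likewise for $b$, we get $D(\mu_h)\le-x\tau_N$.

Let $\alpha'\in(\alpha,1/3]$ and $\beta'\in(\beta,1/3]$. For large $N$, Lemma \ref{lem:sep}(ii) applies to the relevance test $\phi_N$ with errors $(\alpha',\beta')$. In the equivalence problem it applies to $1-\phi_N$ with errors $(\beta',\alpha')$. Let $\alpha'\downarrow\alpha$, $\beta'\downarrow\beta$, and let $F$ increase to a dense subset of $S_0$. In both problems we obtain
\[
\E\fT\le C_1r\qquad\text{and}\qquad v_0(z_\alpha+z_\beta)\le r .
\]
The claims follow as in \eqref{eq:quantile}.
\end{proof}

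\section{Proofs of the Results in Section \ref{scn:scheffe}}

\subsection{Proof of Proposition \ref{prop:scheffe}}
\begin{proof}
(a) We may assume $8e^{-c_*K}<1$. Apply Theorem \ref{thm:meta} to $T=\mathbb S^{K-1}$. Here $v=1$ and $w=\E|g|\ge K^{-1/2}\E\sum_i|g_i|\ge\sqrt{K/2}$. Put $\Delta=\delta_0w/4$ and use the laws of $\delta_0\theta$ under $\pi_0$ and $\pi_1$ as priors. Their separation is $\delta_0w/2\ge c_*\sqrt K$.

(b) For $f\in C(S)$ let $B(f)=\{x\in\R^K:\|f-\ip x\cdot\|_\infty\le\Delta\}$. If this compact set is not empty, let $x(f)$ be its lexicographically smallest element. Then $B(\hat\mu_N)=B(\mu)+g$ and $x(\hat\mu_N)=x(\mu)+g$. With $r=4\Delta+9K^{1/4}$, we reject if $B(\hat\mu_N)=\emptyset$ or if $|x(\hat\mu_N)|^2-K>r^2/2$.

Under the null hypothesis $0\in B(\mu)$ and $|x(\mu)|\le2\Delta\le r/2$. Under the alternative either $B(\mu)=\emptyset$ or $|x(\mu)|\ge r$. The statistic has mean $|x(\mu)|^2$ and variance $2K+4|x(\mu)|^2$. By Chebyshev's inequality both error probabilities are at most $32K/r^4+16/r^2\le1/4$.

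(c) Choose $\lambda>1$ such that $\kappa=\lambda/(\lambda+1)<1/2+\epsilon$, and write
\[
r=(1/2+\epsilon)\sqrt K=(\kappa+2\epsilon')\sqrt K .
\]
For $f\in C(S)$ consider the closed convex set $\cK(f)=\{x:f\le\ip x\cdot\}$, and let $n(f)$ be its distance from the origin. We have $\cK(\hat\mu_N)=\cK(\mu)+g$. If this set is empty, the null hypothesis is false and we reject. Otherwise we draw an independent copy $G'$ of $G$ and reject if
\[
W=\lambda\,n(\hat\mu_N)-n\big(\hat\mu_N+\sqrt{\lambda^2-1}\,G'\big)>K^{1/4}.
\]
The distance $u(y)$ from $y$ to $\cK(\mu)$ is convex and $1$-Lipschitz. We have $\E W=\E[\lambda u(g)-u(\lambda g)]$, and $\operatorname{Var}W\le4\lambda^2$ by \textbf{(R1)}. If $\mu\le0$, then $u(0)=0$, and convexity gives $\E W\le0$.

Now let $\mu(s_0)\ge r$, and let $p$ be the projection of $g$ onto $\cK(\mu)$. Then $\ip p{s_0}\ge r$, and
\[
\lambda u(g)-u(\lambda g)\ge\lambda|g-p|-|\lambda g-p|\ge-(\lambda-1)|g| .
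\]
Expanding the squares and using the triangle inequality, we find
\begin{align*}
\lambda^2|g-p|^2-|\lambda g-p|^2&=(\lambda^2-1)\big(|p-\kappa g|^2-\kappa^2|g|^2\big),\\
\lambda|g-p|+|\lambda g-p|&\le(\lambda+1)\big(|p-\kappa g|+\kappa|g|\big).
\end{align*}
Hence $\lambda u(g)-u(\lambda g)\ge(\lambda-1)(|p-\kappa g|-\kappa|g|)$ whenever the right side is positive. Consider the event $E=\{|g|+\ip g{s_0}\le(1+\epsilon')\sqrt K\}$, whose probability tends to one. On $E$,
\[
|p-\kappa g|-\kappa|g|\ge r-\kappa\big(\ip g{s_0}+|g|\big)\ge\epsilon'\sqrt K .
\]
Therefore
\[
\E W\ge(\lambda-1)\sqrt K\Big(\epsilon'\,\Prb[E]-\sqrt{\Prb[E^c]}\Big)=(\lambda-1)\big(\epsilon'-o(1)\big)\sqrt K,
\]
uniformly over the alternative. Chebyshev's inequality shows that both error probabilities tend to zero.
\end{proof}

\end{document}
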